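# Limits of exact quantile inference for multisample clustered data under a density ratio model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quality monitoring often comes down to comparing a quantile across clustered samples. Chen, Li, Liu and Zidek do this with a composite empirical likelihood (CEL) under a density ratio model, and they leave open how much more accurate the type I errors and coverage probabilities can be made. We study this question for clusters of fixed size, unspecified exchangeable dependence, and a real-analytic, one-to-one basis. If the basis has one nonconstant function, a randomized monitoring test can be exactly unbiased and first-order equivalent to the CEL test. If it has two or more, every unbiased test has constant power, at every sample size. In that case we consider tests that nearly agree with the CEL test to first order. Over regular classes with $s\ge1$ bounded density derivatives, their smallest worst-case deviation from the nominal level at equal quantiles has exact order $n^{-(s+1)/2}(\log n)^{-(s+2)/2}$. We also show that exact inference on a single quantile cannot borrow strength from the other samples.

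## 1 Introduction

Lumber is tested in lots, and its quality is judged by a low quantile of its strength. A monitoring program must therefore compare quantiles across years while allowing for dependence within lots. Its false alarm rate should be the advertised one, and an alarm should be more likely when quality has fallen than when it has not.

Chen, Li, Liu and Zidek (2016), hereafter CLLZ, link the populations by a density ratio model (DRM), estimate the quantiles by CEL, and calibrate their test by resampling clusters. Their simulations show type I errors of up to 6.2% at a nominal 5%, and little harm from enlarging the basis of the DRM. They close by proposing bootstrap refinements to improve the accuracy. This paper asks where such a program must stop.

The answer depends on the basis. With one nonconstant basis function, the error can be removed entirely at no first-order cost in power. With two or more, a test that removes it has no more power than a coin toss, and we find the order of the error that must remain. For a single quantile, exactness is possible, but it forfeits the efficiency gain that motivates the DRM.

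The closest work on DRM quantiles is first-order. Chen and Liu (2013) prove the gain over empirical quantiles, Zhang, Zhu and Chen (2020) obtain a chi-square limit for a likelihood ratio, and Zhang and Chen (2023) show that a large auxiliary sample yields parametric efficiency. Outside the DRM, Chen and Hall (1993), Ho and Lee (2005), and Goldman and Kaplan (2018) bound the errors of particular quantile procedures. The permutation tests of Chung and Romano (2013) are exact when the two distributions coincide and asymptotically valid when only the parameters do. Hall and Jing (1995) and Calonico, Cattaneo and Farrell (2018) study minimax coverage error within classes of intervals in other problems. Similar tests in parametric families are treated by Wijsman (1958) and Linnik (1968). Our obstruction differs from that of Bahadur and Savage (1956), since the quantile difference here is estimable at the root-$n$ rate.

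Our proofs borrow several ideas:

- Polarization in completeness proofs goes back to Halmos (1946). We combine it with the degeneracy that continuous covariates cause in exact logistic regression (see Mehta and Patel, 1995).
- Our exact tests combine Hoeffding's (1977) leave-one-out estimators of zero with Stein's (1972) equation.
- The scale $(n\log n)^{-1/2}$ is familiar from Lepski, Nemirovski and Spokoiny (1999).
- We use the Poisson product estimator (see Beskos et al., 2006) and the standard device of estimating Taylor terms on disjoint subsamples.

Section 2 states the results, Section 3 applies them to the models of CLLZ, and Section 4 discusses their scope. All proofs are in the Supplementary Material at the end.

## 2 Density ratio model, exact tests, and attainable accuracy

We observe $m+1\ge2$ independent samples. Sample $k$ consists of $n_k\ge1$ independent clusters of size $d\ge1$ with law $F_k$ on $I^d$, where $I$ is an open interval. The marginal distributions $G_k$ satisfy
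$$
w_k(y):=\frac{dG_k}{dG_0}(y)=\exp\{\theta_k^\top q(y)\},\qquad \theta_0=0. \tag{1}
$$
Write $q=(1,t^\top)^\top$, where $t$ has $p\ge1$ components. We use the following conditions, the last only in asymptotic statements about the monitoring test.

**C1.** The components of $q$ are real-analytic and linearly independent on $I$, and $t$ is one-to-one.

**C2.** Each $F_k$ has a positive, continuous, exchangeable density. The marginal densities $g_k$ are positive and infinitely differentiable, (1) holds, and $\int e^{\epsilon|q|}dG_k<\infty$ for some $\epsilon>0$.

**C3.** $n_k=a_kn$ for fixed positive integers $a_k$, and $n\to\infty$.

Remark: We assume C1 throughout. Every basis used by CLLZ satisfies it.

Let $\mathcal M$ be the set of $F=(F_0,\dots,F_m)$ satisfying C2, with neighborhoods taken in total variation. Fix $\alpha,\gamma\in(0,1)$. Let $\xi_k=G_k^{-1}(\alpha)$, $\Delta=\xi_0-\xi_1$ and $z_\gamma=\Phi^{-1}(1-\gamma)$.

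The monitoring problem is to test $\Delta\le0$ against $\Delta>0$, and its *boundary* is $\{F\in\mathcal M:\Delta=0\}$. A test is a function $\varphi$ of the data with values in $[0,1]$. It is *similar* if $E_F\varphi=\gamma$ on the boundary. It is *unbiased* if $E_F\varphi\le\gamma$ when $\Delta\le0$ and $E_F\varphi\ge\gamma$ when $\Delta>0$.

We also need the first-order form of the CEL test. Under C3, group the data into $n$ independent and identically distributed (iid) *units*, each holding $a_k$ clusters from population $k$. Put
$$
\rho_k=\frac{a_k}{\sum_r a_r},\qquad \pi_k(y;\theta)=\frac{\rho_ke^{\theta_k^\top q(y)}}{\sum_r\rho_re^{\theta_r^\top q(y)}}.
$$
To an observation $y$ from population $k$ assign the value
$$
\Big\{\frac{\pi_1(y;\theta)}{\rho_1}-c\,\frac{\pi_0(y;\theta)}{\rho_0}\Big\}1(y\le x)-(1-c)\alpha+\sum_{r=1}^m z_r^\top q(y)\{1(k=r)-\pi_r(y;\theta)\}.
$$
Let $X_j(\theta,x,c,z)$ be the average of these values over unit $j$, and write its mean as $A(\theta,x,c)+z^\top S(\theta)$. Here $S$ is the expected CEL score. At the true parameter $\theta^*$,
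$$
A(\theta^*,x,c)=G_1(x)-\alpha-c\{G_0(x)-\alpha\},\qquad S(\theta^*)=0. \tag{2}
$$
Set $W=-\nabla S(\theta^*)$, $c^*=w_1(\xi_0)$ and $z^*=W^{-1}\nabla_\theta A(\theta^*,\xi_0,c^*)$. Define
$$
X_j^*=X_j(\theta^*,\xi_0,c^*,z^*),\qquad \sigma^2=\operatorname{Var}X_1^*,\qquad Z_n=\frac1{\sigma\sqrt n}\sum_{j=1}^nX_j^*.
$$
On the boundary, $X_j^*/g_1(\xi_0)$ is the influence function for $\Delta$ behind Theorems 1 and 2 of CLLZ. Thus $1(Z_n>z_\gamma)$ is the first-order form of their test. The *discrepancy* of a sequence of tests at a boundary point $F$ is
$$
\limsup_{n\to\infty}E_F\big|\varphi_n-1(Z_n>z_\gamma)\big|.
$$
Zero discrepancy implies the same limiting power against all contiguous alternatives.

### 2.1 Existence of exact monitoring tests

**Theorem 1.** *Let $F^*\in\mathcal M$ have $G_0^*\ne G_1^*$, and put $\delta=\Delta(F^*)$. Fix any sample sizes. Suppose that $E_F\varphi=\gamma$ for all $F\in\mathcal M$ with $\Delta(F)=\delta$ in some neighborhood of $F^*$. Then $E\varphi=\gamma$ under every choice of exchangeable densities on $I^d$, whether or not they satisfy the DRM.*

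**Corollary 1.** *Fix any sample sizes.*

*(a) If $p\ge2$, every similar monitoring test and every unbiased monitoring test has power identically equal to $\gamma$.*

*(b) For any $p$, let a confidence set for $\Delta$ have coverage exactly $1-\gamma$ on $\mathcal M$. Then, under every $F\in\mathcal M$, it contains each nonzero value in $\Delta(\mathcal M)$ with probability $1-\gamma$.*

The restriction $p\ge2$ in (a) is necessary.

**Theorem 2.** *Let $p=1$. For any sample sizes there is a test such that $E_F\varphi-\gamma$ has the same sign as $\Delta(F)$, including zero, for every $F\in\mathcal M$. Under C3 these tests can be chosen to have zero discrepancy at every boundary point.*

When $p=1$, the boundary is $G_0=G_1$. The cluster laws $F_0$ and $F_1$ may still differ there, so the usual argument for permuting clusters does not apply.

### 2.2 Exact inference on a single quantile

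**Theorem 3.** *Let $F^*\in\mathcal M$ have $\xi_0=x$. Suppose that $E_F\varphi=\gamma$ for all $F\in\mathcal M$ with $\xi_0=x$ in some neighborhood of $F^*$.*

*(a) We have $E\varphi=\gamma$ under all exchangeable densities on $I^d$ with $G_0(x)=\alpha$, whether or not they satisfy the DRM.*

*(b) Let $F\in\mathcal M$ have $\xi_0>x$. Let $B$ count the members of a cluster that are at most $x$. Define $dF_0^\lambda\propto e^{\lambda B}dF_0$, with $\lambda>0$ chosen so that $B$ has mean $d\alpha$. Then $E_F\varphi$ is at most the power of the test that rejects for small totals of $B$ in sample $0$ and has size $\gamma$ under $F_0^\lambda$.*

*(c) Fix $F\in\mathcal M$ and $\tau>0$. Let $n_0\to\infty$, with the other sample sizes arbitrary, and let each test satisfy the hypothesis for $x=\xi_0(F)-\tau/\sqrt{n_0}$. Then*
$$
\limsup E_F\varphi\le\Phi(\tau/\sigma_E-z_\gamma),\qquad
\sigma_E^2=\frac{\operatorname{Var}_{F_0}\{d^{-1}\sum_l1(Y_l\le\xi_0)\}}{g_0^2(\xi_0)}.
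$$
*Exact tests based on sample $0$ alone attain this limit.*

The theorem applies to a confidence set with exact coverage by taking $\varphi$ to be the probability of excluding $x$. The quantity $\sigma_E^2$ is the asymptotic variance of the ordinary empirical quantile. When the cluster members are independent, the bound in (b) is the power of the randomized sign test.

### 2.3 The smallest attainable error

For $p\ge2$ some error must remain. To measure it, fix an integer $s\ge1$. Let $\mathcal P(s,L)$ consist of those $F\in\mathcal M$ that satisfy the following two conditions.

**C4.** $|\theta^*|\le L$, $\int e^{|q|/L}dG_k\le L$ for all $k$, $\lambda_{\min}(W)\ge1/L$, and $\sigma^2\ge1/L$.

**C5.** $|\xi_0|\le L$ and $[\xi_0-2/L,\xi_0+2/L]\subset I$. On $[\xi_0-1/L,\xi_0+1/L]$ we have $g_0\ge1/L$ and $|g_0^{(j)}|\le L$ for $0\le j\le s$.

Define
$$
\mathcal E_n=\sup_{F\in\mathcal P(s,L):\,\Delta(F)=0}|E_F\varphi_n-\gamma|,\qquad r_n=n^{-(s+1)/2}(\log n)^{-(s+2)/2}.
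$$
Call a boundary point a *regular crossing* if its cluster members are independent, $g_0$ is analytic near $\xi_0$, and $w_1'(\xi_0)\ne0$. Such points exist whenever $p\ge2$ (Lemma 3).

**Theorem 4.** *Assume C3.*

*(a) Let $F^*$ be a regular crossing. There are $\eta_0>0$ and $L_0$ such that, for $L\ge L_0$, every sequence of tests with discrepancy at most $\eta_0$ at the single point $F^*$ satisfies $\liminf\mathcal E_n/r_n>0$.*

*(b) For every $L$ and $\eta>0$ there are tests with discrepancy at most $\eta$ at all boundary points of $\mathcal P(s,L)$ such that, uniformly on $\mathcal P(s,L)$,*
$$
E_F\varphi_n\le\gamma+O(r_n)\ \text{ if }\Delta\le0,\qquad E_F\varphi_n\ge\gamma-O(r_n)\ \text{ if }\Delta\ge0.
$$
*In particular, $\mathcal E_n=O(r_n)$.*

Part (a) covers any smoothing, studentization or bootstrap iteration that preserves the first-order behavior of the CEL test. CLLZ assume one derivative of the densities. For $s=1$ the optimal uniform error is $n^{-1}(\log n)^{-3/2}$.

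## 3 Illustration

For the lumber data, CLLZ recommend $q=(1,\log y)^\top$. They also fit $(1,y,\log y)^\top$ and $(1,\log y,\log^2y)^\top$, with nearly the same results. With equal cluster sizes, the first model admits an exactly unbiased test with the local power of CEL. The other two admit no useful unbiased test. This is a cost of enlarging the basis that simulation is unlikely to reveal.

The obstruction occurs at ordinary distributions. Model M1 of CLLZ has gamma marginals with shapes $8$ and $16$ and rates $1.05$ and $2.511$. Up to rounding of the rates, both 10% quantiles equal $4.43$. Theorem 1 applies in every neighborhood of that model. Also $(\log w_1)'(4.43)\approx0.34$, so the same marginals with independent cluster members form a regular crossing.

For Theorem 3, take $d=1$, normal populations, the quadratic basis and $\alpha=0.05$. In units of the population variance, the parametric variance of the quantile is $1+z_{0.05}^2/2\approx2.35$. This is the benchmark that Zhang and Chen (2023) show to be reachable with a much larger auxiliary sample. Exact one-sided inference is held to $\sigma_E^2\approx4.47$, however large that sample is.

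## 4 Summary and discussion

Under C1 and C2, a useful unbiased monitoring test exists if and only if the basis has a single nonconstant function. For larger bases, tests close to the CEL test can reach a uniform error of order $r_n$ and no smaller order. Exact inference on one quantile gains nothing from the DRM.

Theorems 1 and 3 do not restrict conservative procedures. The constant in Theorem 4(b) depends on $\eta$, and the test uses $s$ and $L$. Our tests are randomized and were built to establish what is attainable. We have not examined their performance with a few dozen clusters.

## Supplementary Material

### S1 Notation and three lemmas

For a test $\varphi$ and symmetric integrable functions $f_0,\dots,f_m$ on $I^d$, not necessarily positive, put
$$
P(f)=\int(\varphi-\gamma)\prod_{k=0}^m\prod_{j=1}^{n_k}f_k(\mathbf y_{kj})\,d\mathbf y .
$$
This is an $L^1$-continuous polynomial. It is homogeneous of degree $n_k$ in $f_k$, and hence of total degree $\nu=\sum_kn_k$.

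Let $\mu f$ be the one-dimensional marginal of $f$, and let $\mathcal D$ be the symmetric functions in $C_c^\infty(I^d)$. Fix a density $\beta\in C_c^\infty(I)$ and set
$$
(Ju)(\mathbf y)=\sum_lu(y_l)\prod_{j\ne l}\beta(y_j)-(d-1)\Big(\int u\Big)\prod_j\beta(y_j).
$$
Then $J$ is bounded on $L^1$, maps $C_c^\infty(I)$ into $\mathcal D$, and satisfies $\mu Ju=u$.

For slopes $b=(b_1,\dots,b_m)\in\mathbb R^{mp}$ and $b_0=0$, put
$$
e_k=\exp(b_k^\top t),\qquad V_b=\{v\in\mathcal D^{m+1}:\mu v_k=e_k\,\mu v_0\text{ for all }k\}.
$$
Every $u\in C_c^\infty(I)$ occurs as $\mu v_0$ for some $v\in V_b$, as the choice $v_k=J(e_ku)$ shows.

**Lemma 1.** *Partition $I$ into nondegenerate intervals $I_1,\dots,I_r$, and fix positive $p_1,\dots,p_r$ summing to one. Call $u$ admissible if $\int_{I_c}u=p_c\int u$ for all $c$. Suppose that, for all $b$ in a nonempty open set, $P(v)=0$ whenever $v\in V_b$ and $\mu v_0$ is admissible. Then $P(f)=0$ whenever $\mu f_0$ is admissible.*

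*Proof.* Fix $\zeta_k\in\mathcal D$ with $\mu\zeta_k=0$, and let
$$
Q(g_0,\dots,g_m)=P(Jg_0+\zeta_0,\dots,Jg_m+\zeta_m).
$$
For admissible $u\in C_c^\infty(I)$ and nonzero scalars $\lambda_k$, homogeneity gives
$$
Q\big((\lambda_ke_ku)_k\big)=\prod_k\lambda_k^{n_k}\,P\big((J(e_ku)+\zeta_k/\lambda_k)_k\big)=0.
$$
So each component of $Q$ with fixed degrees $(N_0,\dots,N_m)$ vanishes at $(e_ku)_k$. In particular, the constant component is zero.

Consider a component of total degree $N\ge1$. It has the form
$$
\int\psi_\kappa(y_1,\dots,y_N)\prod_ig_{\kappa(i)}(y_i)\,dy .
$$
Here $\kappa$ is any labeling of $1,\dots,N$ that uses label $k$ exactly $N_k$ times. The $\psi_\kappa$ are rearrangements of one bounded kernel that is symmetric within labels. Polarizing in $u$ gives, for admissible $u_1,\dots,u_N\in C_c^\infty(I)$,
$$
\sum_\kappa\int\psi_\kappa(y)\prod_ie_{\kappa(i)}(y_i)u_i(y_i)\,dy=0.
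$$
Take $u_i=\sum_cp_cu_{ic}$, where $u_{ic}$ is an arbitrary smooth density with compact support in the interior of $I_c$. It follows that, for almost every array $(y_{ic})$ with $y_{ic}\in I_c$,
$$
\sum_\kappa\sum_{c_1,\dots,c_N}\Big(\prod_ip_{c_i}\Big)\psi_\kappa(y_{1c_1},\dots,y_{Nc_N})\exp\Big\{\sum_ib_{\kappa(i)}^\top t(y_{ic_i})\Big\}=0. \tag{3}
$$
One null set serves for a countable dense set of $b$, and hence by continuity for the whole open set.

As a function of $b$, each term of (3) is an exponential whose frequency is determined by the sets $\{(i,c_i):\kappa(i)=k\}$, $k=1,\dots,m$. For almost every array, different lists of sets give different frequencies. Indeed, an equality would prescribe some $t(y_{ic})$ in terms of the other coordinates. This happens only on a null set because $t$ is one-to-one.

Distinct exponentials are linearly independent. Hence, for each $\kappa$ and each choice of the $c_i$ with $\kappa(i)\ge1$,
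$$
\sum_{(c_i:\,\kappa(i)=0)}\ \prod_{i:\,\kappa(i)=0}p_{c_i}\ \psi_\kappa(y_{1c_1},\dots,y_{Nc_N})=0\quad\text{a.e.}
$$
Thus $\psi_\kappa$ integrates to zero against functions $u_i$ of the above form in the slots labeled $0$ and arbitrary integrable functions in the other slots. These $u_i$ span an $L^1$-dense subspace of the admissible functions. So $Q(g)=0$ whenever $g_0$ is admissible.

Finally, $f_k=J\mu f_k+(f_k-J\mu f_k)$, and the last term is an $L^1$-limit of elements of $\mathcal D$ with zero marginal. Continuity completes the proof. ∎

For $0<\eta<\min(\gamma,1-\gamma)$, choose a smooth nondecreasing $\chi$ that rises from $\eta$ to $1-\eta$ on an interval of length $\eta$ and is constant elsewhere. Place the interval so that $E\chi(Z)=\gamma$ for standard normal $Z$. As $\eta\to0$, the interval shrinks to $z_\gamma$. Choose also a smooth $\vartheta$ with values in $[0,1]$, equal to $0$ on $[0,\eta]$ and to $1$ on $[2\eta,\infty)$.

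**Lemma 2.** *There are a bounded function $\Psi\ge0$ and a constant $C_\eta$ with the following properties. For real $x_1,\dots,x_N$ and $\varrho$, put $U=\sum x_j$, $V=\sum x_j^2$ and*
$$
T=\gamma+\sum_j(x_j+\varrho/N)\,\Psi(U-x_j,V-x_j^2).
$$
*Then*
$$
\big|T-\gamma-\vartheta(V)\{\chi(U/\sqrt V)-\gamma\}\big|\le C_\eta\Big(|\varrho|+\sum_j|x_j|^3\Big). \tag{4}
$$
*In particular, $T\in[0,1]$ if the right side is at most $\eta$. If the $x_j$ are iid and bounded, and $\varrho$ is bounded and independent of them, then*
$$
ET-\gamma=(N\,Ex_1+E\varrho)\,E\Psi(U-x_1,V-x_1^2). \tag{5}
$$

*Proof.* Let $f(x)=e^{x^2/2}\int_x^\infty\{\chi(z)-\gamma\}e^{-z^2/2}dz$. Then $f>0$ and $xf-f'=\chi-\gamma$. In each tail $f$ is a multiple of the Mills ratio, so $f$, $f'$, $f''$ and $xf'$ are bounded.

Set $\Psi(u,v)=\vartheta(v)v^{-1/2}f(u/\sqrt v)$, interpreted as zero for $v\le\eta$. Then $\Psi$, $\partial_u^2\Psi$ and $\partial_v\Psi$ are bounded. Taylor's formula gives
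$$
T-\gamma=U\Psi(U,V)-V\partial_u\Psi(U,V)+O\Big(|\varrho|+\sum|x_j|^3\Big),
$$
which is (4). Identity (5) holds because the two factors in each summand of $T$ are independent. ∎

**Lemma 3.** *If $p\ge2$, a regular crossing exists.*

*Proof.* Take $y_1<y_2$ in $I$ and $b_1\ne0$ with $b_1^\top t(y_1)=b_1^\top t(y_2)$. The function $e_1$ is analytic and nonconstant. So some $x\in(y_1,y_2)$ has $e_1(x)\ne e_1(y_1)$ and $e_1'(x)\ne0$. On each side of $x$, the function $e_1$ takes every value strictly between $e_1(y_1)$ and $e_1(x)$.

Consider densities with mass $\alpha$ to the left of $x$ that consist of a small multiple of $\exp(-y^2-|t|^2)$ and one smooth bump on each side of $x$. By placing the bumps, we can give $E(e_1\mid Y\le x)-E(e_1\mid Y>x)$ either sign. A convex combination $g_0$ of two such densities makes this difference zero. Take $g_1\propto e_1g_0$, $g_k=g_0$ for $k\ge2$, and independent cluster members. Then $\xi_0=\xi_1=x$. ∎

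### S2 Proofs of Theorem 1 and Corollary 1

Let $b^*$ be the slopes of $F^*$. For $b$ near $b^*$, define $F^b\in\mathcal M$ by keeping the copulas of $F^*$ and using marginals proportional to $e_kg_0^*$. Its densities are positive and jointly continuous in $(b,\mathbf y)$. By Scheffé's lemma, $F^b\to F^*$ as $b\to b^*$.

Rescale these densities to a tuple $f^b$ with $\mu f_k^b=e_kg_0^*$. For $v$ small in any fixed finite-dimensional subspace of $V_b$, normalizing the components of $f^b+v$ gives a member of $\mathcal M$ near $F^b$. Normalization does not affect whether $P$ vanishes.

Define
$$
\ell_x(f)=\int\{1(y\le x)-\alpha\}\,\mu f_0,\qquad \ell_x'(f)=\int\{1(y\le x-\delta)-\alpha\}\,\mu f_1 .
$$
If both vanish at a positive tuple, then $\Delta=\delta$ after normalization.

For distinct $x_0,\dots,x_\nu$ near $\xi_0^*$, the $2\nu+2$ functionals $\ell_{x_i},\ell'_{x_i}$ are linearly independent on $V_b$. To see this, note that a linear relation would give
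$$
\sum_i\lambda_i\{1(y\le x_i)-\alpha\}+e_1(y)\sum_i\lambda_i'\{1(y\le x_i-\delta)-\alpha\}=0\quad\text{a.e.}
$$
Between break points, the left side agrees with a function analytic on $I$, which must vanish identically. The functions on the two sides of a break point differ by $\lambda_i$, by $\lambda_j'e_1$, or by $\lambda_i+\lambda'_je_1$. Since $b_1^*\ne0$, the function $e_1$ is nonconstant for $b$ near $b^*$. Hence all coefficients vanish.

In particular, there are $u^{(1)},u^{(2)}\in C_c^\infty(I)$ whose directions $(J(e_ku^{(i)}))_k$ give $(\ell_x,\ell'_x)$ an invertible matrix at $(b,x)=(b^*,\xi_0^*)$. By continuity, for all nearby $(b,x)$ a small correction of $f^b$ in these directions lies in
$$
H_x=\{f\in f^b+V_b:\ell_x(f)=\ell_x'(f)=0\}
$$
and represents an interior point of the given neighborhood. Along any line in $H_x$ through this point, $P$ vanishes on an interval. As $P$ is a polynomial, it vanishes on all of $H_x$.

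Now restrict $P$ to any finite-dimensional affine subspace of $f^b+V_b$ on which the $2\nu+2$ functionals remain independent. Use them as part of a coordinate system. Since $P$ vanishes on $H_{x_i}$, every monomial contains $\ell_{x_i}$ or $\ell'_{x_i}$. This holds for each of the $\nu+1$ indices, while $P$ has degree at most $\nu$. The restriction is therefore zero.

Every point of $f^b+V_b$ lies in such a subspace. So $P(f^b+\lambda v)=0$ for all $v\in V_b$ and $\lambda\in\mathbb R$. The coefficient of $\lambda^\nu$ gives $P(v)=0$. Lemma 1 with $r=1$ now gives $P\equiv0$, which proves Theorem 1.

For Corollary 1(a), take $F^*$ from Lemma 3. Theorem 1 then settles the case of similar tests. Every boundary point near $F^*$ is a limit of alternatives, obtained by moving in a direction with $\ell_{\xi_0}=0$ and $\ell'_{\xi_0}>0$. An unbiased test therefore has power $\gamma$ at these boundary points, and Theorem 1 applies again.

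For (b), note that $\Delta\ne0$ implies $G_0\ne G_1$. Apply Theorem 1 to the test that rejects when $\delta$ is excluded from the set. ∎

### S3 Proof of Theorem 2

By C1 we may take $t$ strictly increasing. Then $G_0$ and $G_1$ are either equal or strictly stochastically ordered. For bounded nondecreasing $u$, the difference $\int u\,dG_0-\int u\,dG_1$ is therefore zero or has the sign of $\Delta$. Moreover, if $Y_0$ and $Y_1$ are single observations from the two samples, the test
$$
\varphi^\circ=\gamma+\min(\gamma,1-\gamma)\operatorname{sign}(Y_0-Y_1)
$$
has the required sign property at all sample sizes.

Under C3, clip $t$ to $[-n^{0.1},n^{0.1}]$. Let $\sqrt n\,x_j$ be its average over the population $0$ observations of unit $j$, minus its average over the population $1$ observations. Apply Lemma 2 with $\varrho=0$. Let $\eta=\eta_n\to0$ so slowly that $8C_{\eta_n}n^{-0.2}\le\eta_n$ for large $n$.

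For these $n$, the statistic $T$ lies in $[0,1]$ for all data. By (5), $ET-\gamma$ is zero or has the sign of $\Delta$. Use $(1-n^{-1})T+n^{-1}\varphi^\circ$ for large $n$, and $\varphi^\circ$ otherwise. This test has the required sign property.

It remains to identify $X_j^*$ when $G_0=G_1=G$. Put
$$
v=\Big(\int qq^\top dG\Big)^{-1}\int_{y\le\xi_0}q\,dG,\qquad \zeta_0=-\frac v{\rho_0},\quad \zeta_1=\frac v{\rho_1},\quad \zeta_k=0\ \ (k\ge2).
$$
Here $c^*=1$ and $\pi_0/\rho_0=\pi_1/\rho_1$, so $\sum_k\pi_k\zeta_k=0$. The vector $\nabla_\theta A$ has first block $\int_{y\le\xi_0}q\,dG$ and all other blocks zero. With $\bar G=\sum\rho_kG_k$, the blocks of $W$ are
$$
W_{rr'}=\int qq^\top\pi_r\{1(r=r')-\pi_{r'}\}\,d\bar G .
$$
Direct multiplication gives $z_r^*=\zeta_r-\zeta_0$. Hence $X_j^*$ is the population $1$ average of $v^\top q$ in unit $j$ minus its population $0$ average.

The coefficient of $t$ in $v^\top q$ is negative, because it is the regression slope of $1(y\le\xi_0)$ on $t$. So $X_j^*$ is a positive multiple of the unclipped $\sqrt n\,x_j$. By the exponential moments in C2, the probability that any observation is clipped tends to zero. Thus $V$ has a positive limit and $U/\sqrt V-Z_n\to0$ in probability. By (4), the discrepancy is zero. ∎

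### S4 Proof of Theorem 3

Use $f^b$ from S2, whose population $0$ quantile is $x$. If $v\in V_b$ and $\ell_x(v)=0$, then $P(f^b+\lambda v)=0$ for small $\lambda$. Hence $P(v)=0$. Lemma 1, with $I$ cut at $x$ and masses $(\alpha,1-\alpha)$, proves (a).

In (b), the required $\lambda$ exists because $B$ takes both values $0$ and $d$ with positive probability. By (a), $\varphi$ has size $\gamma$ under $(F_0^\lambda,F_1,\dots,F_m)$. The likelihood ratio of $F$ to this law is a decreasing function of the total of $B$ in sample $0$. The Neyman–Pearson lemma proves (b).

In (c) we have $\lambda\to0$. The variance of $B/d$ tends to $g_0^2(\xi_0)\sigma_E^2>0$ under both laws, and its two means differ by $\{g_0(\xi_0)\tau+o(1)\}/\sqrt{n_0}$. The central limit theorem turns (b) into the stated bound.

For attainment, apply Lemma 2 with $x_j=(\alpha-B_j/d)/\sqrt{n_0}$, $\varrho=0$, and $\eta\to0$ slowly. By (5) the test is exact. By (4) its power tends to $\Phi(\tau/\sigma_E-z_\gamma)$. ∎

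### S5 Proof of Theorem 4(a)

We construct a two-parameter family in which the boundary oscillates faster than a power function can. Write $\xi=\xi_0^*$ and $w=w_1$. Let $K$ be the least even integer above $(s+2)\log n$. Put
$$
h=\sqrt{\kappa/(nK)},\qquad a=h^{s+2},
$$
where $\kappa>0$ is a small constant chosen below.

*The family.* By analyticity, no nonzero combination of $1(y\le\xi)$ and $w1(y\le\xi)$ lies in the span of $w_0,\dots,w_m$. So there are $u_0,u_1\in C_c^\infty(I\setminus\{\xi\})$ with
$$
\int w_ku_i=0\ \text{ for all }k,\qquad \int_{y\le\xi}w_ku_i=-1(k=i)\ \text{ for }k=0,1.
$$
Let $y_j=(G_0^*)^{-1}(\alpha+jh)$ for $|j|\le K$, and fix a density $\beta_0\in C_c^\infty(0,1)$. On $[y_j,y_{j+1}]$, for $-K\le j<K$, put
$$
\omega(y)=c_j\,\beta_0'\Big(\frac{y-y_j}{y_{j+1}-y_j}\Big),
$$
and let $\omega=0$ elsewhere. The integral of $\omega$ over each cell is zero.

Since $w'(\xi)\ne0$, integration by parts shows that the integral of $w\omega$ over a cell is $c_j$ times a factor of exact order $h^2$. Choose $c_j=O(h^s)$ to make this integral $(-1)^ja$. The first $s$ derivatives of $\omega$ are then bounded uniformly in $n$, and
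$$
\int_{y\le y_j}\omega=0,\qquad \int_{y\le y_j}w\omega=a\,1(j\text{ odd}).
$$

The function $R(\lambda)=G_1^*\{(G_0^*)^{-1}(\alpha+\lambda)\}-\alpha$ is analytic near zero. Define $F^{\lambda,x}$ by independent cluster members and marginals
$$
g_0=g_0^*+\omega+\lambda u_0+\{R(\lambda)+x\}u_1,\qquad g_k=\frac{w_kg_0}{1+\int w_k\omega}.
$$
The denominator equals one for $k=0,1$. At $\lambda=jh$ we have
$$
G_0(y_j)=\alpha,\qquad G_1(y_j)=\alpha+a\,1(j\text{ odd})-x.
$$
Thus $(jh,0)$ for even $j$, and $(jh,a)$ for odd $j$, are boundary points.

*Smoothness of the power.* The power $\Pi(\lambda,x)$ of $\varphi_n$ extends holomorphically to a fixed complex neighborhood of zero. There the real part of $g_k$ is a probability density, and
$$
|\operatorname{Im}g_k|\le C(|\operatorname{Im}\lambda|+|\operatorname{Im}x|)\operatorname{Re}g_k.
$$
Consequently
$$
|\Pi(\lambda,x)|\le\exp\{Cn(|\operatorname{Im}\lambda|^2+|\operatorname{Im}x|^2)\}.
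$$
Cauchy's estimate with radius $n^{-1/2}$ bounds all second derivatives at real points near zero by $C'n$. With radius $\sqrt{K/n}$ it gives $|\partial_\lambda^{2K}\Pi|\le(4e^CnK)^K$.

Let $p_j=4^{-K}\binom{2K}{K+j}$. The mean value theorem for finite differences gives
$$
\Big|\sum_{|j|\le K}(-1)^jp_j\Pi(jh,0)\Big|\le(e^C\kappa)^K\le e^{-K}, \tag{6}
$$
provided $\kappa\le e^{-C-1}$.

*The slope of the power.* Let $U_n$ be $n^{-1/2}$ times the sum of $u_1/g_0^*$ over all observations. Then
$$
\partial_x\Pi(0,0)=\sqrt n\,E_{F^{0,0}}(\varphi_nU_n).
$$
The sample laws under $F^{0,0}$ and $F^*$ merge in total variation, since $n\int\omega^2=O(nKh^{2s+1})\to0$. The second moments of $U_n$ are bounded under both. So the last expectation differs from $E_{F^*}(\varphi_nU_n)$ by $o(1)$.

Keep the statistics $X_j^*$ of $F^*$ fixed. By (2), their mean under the marginals $w_k(g_0^*+xu_1)$ is $-x$. Differentiation shows that $\sigma>0$ and $\operatorname{Cov}_{F^*}(Z_n,U_n)=-1/\sigma$. Hence
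$$
E_{F^*}\{1(Z_n>z_\gamma)U_n\}\to-\Phi'(z_\gamma)/\sigma.
$$
For small enough $\eta_0$, the Cauchy–Schwarz inequality gives $\partial_x\Pi(0,0)\le-c\sqrt n$ for large $n$. The positive constants $c$, $C$ and $C'$ do not depend on $\kappa$.

*Conclusion.* At the boundary points above, $g_0-g_0^*$ tends to zero uniformly, has support in a fixed compact set, and has $s$ bounded derivatives. The quantities in C4 converge to their values at $F^*$. These points therefore belong to $\mathcal P(s,L)$ when $L$ and $n$ are large.

The weights $p_j$ sum to $1/2$ over each parity class. Hence (6) gives
$$
\Big|\sum_{j\text{ odd}}p_j\{\Pi(jh,a)-\Pi(jh,0)\}\Big|\le\mathcal E_n+e^{-K}.
$$
Since $\sum p_j|j|h\le\sqrt{\kappa/n}$, the derivative bounds show that the left side is at least
$$
a\sqrt n\,\{c/2-C'\sqrt\kappa-o(1)\}.
$$
Choose $\kappa$ small. As $a\sqrt n\asymp r_n$ and $e^{-K}=o(r_n)$, the result follows. ∎

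### S6 Proof of Theorem 4(b)

All bounds are uniform on $\mathcal P(s,L)$. Call a quantity *negligible* if it is $O(n^{-D})$ for every $D$. We use repeatedly that an average of order $n$ iid variables, with bounded moments of all orders, is within $n^{-0.45}$ of its mean except with negligible probability.

The functional $\psi=G_1(\xi_0)-\alpha$ has the sign of $\Delta$. We will write it as a mean plus two small remainders and estimate the remainders with very little bias. Reserve at most $\epsilon n$ units, for a small fixed $\epsilon$, and divide them into a fixed number of blocks of size proportional to $n$. Each use of a block below takes a fresh one. Put $\delta_n=n^{-2/5}$.

*Step 1: pilot estimates.* From one block compute the CEL estimator $\tilde\theta$ and the empirical $\alpha$-quantile $\tilde x$ of sample $0$. The profile log CEL is concave, and its normalized gradient is the sample version of $S$. Its normalized third derivatives are bounded by an average of $C|q|^3$. By C4, therefore, $|\tilde\theta-\theta^*|\le n^{-0.44}$ except with negligible probability. Hoeffding's inequality and C5 give the same bound for $\tilde x-\xi_0$.

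Set $\tilde c=\exp\{\tilde\theta_1^\top q(\tilde x)\}$. On another block, estimate $-\nabla S$ and $\nabla_\theta A$ at these values by averages, obtaining $\tilde W$ and $\tilde z$. Except with negligible probability, all five pilot estimates are within $\delta_n$ of their targets. We condition on such a pilot through Step 3.

Let $M(\theta)=A(\theta,\tilde x,\tilde c)+\tilde z^\top S(\theta)$. By (2),
$$
\psi=M(\tilde\theta)+R_1+R_2, \tag{7}
$$
where
$$
R_1=M(\theta^*)-M(\tilde\theta),\qquad R_2=\int\{1(y\le\xi_0)-1(y\le\tilde x)\}\,d(G_1-\tilde cG_0).
$$
The definition of $z^*$ gives $\nabla M(\tilde\theta)=O(\delta_n)$. Also $w_1-\tilde c=O(\delta_n)$ on $\mathcal W=[\tilde x-2\delta_n,\tilde x+2\delta_n]$. Both remainders are thus $O(\delta_n^2)$.

*Step 2: estimating $R_1$.* Fix $K$ with $\delta_n^{K+1}=O(n^{-s-2})$. Every derivative of $M$ or $S$ at $\tilde\theta$ is the mean of a known unit statistic with bounded moments of all orders. Taylor's formula for $S(\theta^*)=0$ shows that $v=\theta^*-\tilde\theta$ satisfies
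$$
v=\tilde W^{-1}S(\tilde\theta)+\{\mathrm{Id}+\tilde W^{-1}\nabla S(\tilde\theta)\}v+\tilde W^{-1}\!\!\sum_{2\le|\iota|\le K}\!\frac{\partial^\iota S(\tilde\theta)}{\iota!}v^\iota+O(\delta_n^{K+1}).
$$
The polynomial map on the right has constant term $O(\delta_n)$. Its Lipschitz constant is $O(\delta_n)$ on balls of radius $O(\delta_n)$ about zero. Iterating it $K$ times from zero therefore gives $v$ with error $O(\delta_n^{K+1})$.

Substitute this iterate into the order $K$ Taylor expansion of $R_1$. Up to $O(\delta_n^{K+1})$, we obtain a fixed polynomial in the coefficients of the displayed map and the derivatives of $M$, all of which are means of unit statistics. Every monomial has at least two factors taken from $\tilde W^{-1}S(\tilde\theta)$ and $\nabla M(\tilde\theta)$, and these are $O(\delta_n)$.

Estimate the factors of each monomial by averages over different blocks. The resulting $\hat R_1$ has bias $O(n^{-s-2})$ and bounded moments. It is $O(\delta_n^2)$ except with negligible probability.

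*Step 3: estimating $R_2$.* Let $k$ be an even Schwartz function whose Fourier transform $\hat k$ is supported in $[-1,1]$ and equals one near zero. Put
$$
H(z)=\int_z^\infty k=\frac12-\frac1\pi\int_0^1\hat k(v)\frac{\sin(vz)}v\,dv .
$$
The function $H_0(z)=H(z)-1(z\le0)$ decreases rapidly. All its moments vanish, since $\int z^jH_0=\int z^{j+1}k/(j+1)=0$.

Take a block of $2\lambda$ units and one population $0$ observation $Y_j$ from each. Define $h$ by $h^{-2}=\lambda\log n/30$, so that $h\asymp(n\log n)^{-1/2}$. Draw an independent $N'\sim\mathrm{Poisson}(\lambda)$. If the sequence $Y_j$ were unlimited, the product
$$
\Gamma(v,y)=\prod_{j\le N'}\Big[1+\frac{\mathrm iv\{1(Y_j\le y)-\alpha\}}{h\lambda}\Big]
$$
would have mean $\exp[\mathrm iv\{G_0(y)-\alpha\}/h]$. Thus
$$
\hat H(y)=\frac12-\frac1\pi\int_0^1\hat k(v)\frac{\operatorname{Im}\Gamma(v,y)}v\,dv
$$
would be unbiased for $H[\{G_0(y)-\alpha\}/h]$.

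We have $|\operatorname{Im}\Gamma|\le|\Gamma|\min\{1,N'v/(h\lambda)\}$ and $E|\Gamma|^2\le n^{1/30}$. Set $\hat H=0$ when $N'>2\lambda$. By the Cauchy–Schwarz inequality and the Poisson tail bound, this changes the mean negligibly. When $N'\le2\lambda$ we have $|\Gamma|\le n^{1/30}$. Hence $\sup_y|\hat H(y)|\le n^{1/20}$ for large $n$.

With empirical distributions $\mathbb G_0,\mathbb G_1$ from a fresh block, define
$$
\hat R_2=\int_{\mathcal W}\{\hat H(y)-1(y\le\tilde x)\}\,d(\mathbb G_1-\tilde c\,\mathbb G_0).
$$
Given $\hat H$, this is an average of iid terms bounded by $O(n^{1/20})$. Their mean is $O(n^{1/20}\delta_n^2)$ and their second moment is $O(n^{1/10}\delta_n)$. By Bernstein's inequality, $|\hat R_2|\le n^{-0.6}$ except with negligible probability.

Up to a negligible term, the bias of $\hat R_2$ is
$$
\int_{G_0(\mathcal W)-\alpha}H_0(u/h)\,\big[w_1\{G_0^{-1}(\alpha+u)\}-\tilde c\big]\,du .
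$$
The bracket has $s+1$ bounded derivatives, by C5 and the analyticity of $w_1$. The DRM thus supplies one derivative more than $g_0$ has. Expand the bracket to degree $s$ at zero. The range of integration contains $[-\delta_n/L,\delta_n/L]$, and $\delta_n/h$ grows at least like a power of $n$. So the polynomial part contributes negligibly, and the Taylor remainder contributes $O(h^{s+2})$.

*Step 4: the test.* Let $N\ge(1-\epsilon)n$ be the number of unreserved units. On these units, let $\sqrt N\,x_j$ be $X_j(\tilde\theta,\tilde x,\tilde c,\tilde z)$ clipped at $\pm n^{0.1}$. Let $\varrho/\sqrt N$ be $\hat R_1+\hat R_2$ clipped at $\pm n^{-0.55}$. Set any undefined statistic to zero.

Use $T$ from Lemma 2 with a small fixed parameter $\eta'<1/(2L)$, and average over $N'$ to obtain $\varphi_n$. For large $n$, (4) shows that $T\in[0,1]$ for all data.

On a good pilot, clipping changes the conditional means negligibly. Equations (5) and (7) then give
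$$
E_F\varphi_n-\gamma=\Lambda_n(F)\,\psi+O(\sqrt n\,h^{s+2}),\qquad \Lambda_n(F)\ge0,
$$
since bad pilots contribute negligibly. As $\sqrt n\,h^{s+2}\asymp r_n$, both inequalities in the theorem follow.

Finally, let $F$ be a boundary point. On a good pilot, (7) gives $M(\tilde\theta)=O(\delta_n^2)=o(n^{-1/2})$, and $\sqrt N\,x_j-X_j^*\to0$ in conditional mean square. Hence, in probability,
$$
V\to\sigma^2,\qquad U-N^{-1/2}\sum X_j^*\to0,
$$
where the sum is over the unreserved units. So $(U/\sqrt V,Z_n)$ has standard bivariate normal limit points with correlation at least $\sqrt{1-\epsilon}$. By (4), the discrepancy is at most $\eta$ once $\eta'$ and $\epsilon$ are small enough, and this choice does not depend on $F$. ∎

## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.

Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Statist. Soc. B* 68.

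Calonico, S., Cattaneo, M. D. and Farrell, M. H. (2018). Coverage error optimal confidence intervals for local polynomial regression. arXiv:1808.01398.

Chen, J., Li, P., Liu, Y. and Zidek, J. V. (2016). Composite empirical likelihood for multisample clustered data. arXiv:1610.05809.

Chen, J. and Liu, Y. (2013). Quantile and quantile-function estimations under density ratio model. *Ann. Statist.* 41.

Chen, S. X. and Hall, P. (1993). Smoothed empirical likelihood confidence intervals for quantiles. *Ann. Statist.* 21.

Chung, E. and Romano, J. P. (2013). Exact and asymptotically robust permutation tests. *Ann. Statist.* 41.

Goldman, M. and Kaplan, D. M. (2018). Non-parametric inference on (conditional) quantile differences and interquantile ranges, using L-statistics. *Econometrics J.* 21.

Hall, P. and Jing, B.-Y. (1995). Uniform coverage bounds for confidence intervals and Berry–Esseen theorems for Edgeworth expansion. *Ann. Statist.* 23.

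Halmos, P. R. (1946). The theory of unbiased estimation. *Ann. Math. Statist.* 17.

Ho, Y. H. S. and Lee, S. M. S. (2005). Iterated smoothed bootstrap confidence intervals for population quantiles. *Ann. Statist.* 33.

Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. *Ann. Statist.* 5.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters.* American Mathematical Society.

Mehta, C. R. and Patel, N. R. (1995). Exact logistic regression: theory and examples. *Statist. Med.* 14.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proc. Sixth Berkeley Symp.* 2.

Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. *Ann. Math. Statist.* 29.

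Zhang, A. G. and Chen, J. (2023). Optimal estimation under a semiparametric density ratio model. arXiv:2309.09103.

Zhang, A. G., Zhu, G. and Chen, J. (2020). Empirical likelihood ratio test on quantiles under a density ratio model. arXiv:2007.10586.
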